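\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{prob}[theorem]{Problem}
\newtheorem{notation}[theorem]{Notation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cD}{\mathcal D}
\newcommand{\cO}{\mathcal O}

\begin{document}

\title{Phase Retrieval by $2d-2$ Subspaces of Prescribed Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $d\ge 10$ and suppose that $d-1$ is not a power of two. We show that for every choice of $2d-2$ integers between $2$ and $d-2$, there are $2d-2$ subspaces of $\RR^d$ with these dimensions which do phase retrieval. By a theorem of Edidin, the condition on $d-1$ is necessary. Up to $d/2-1$ of the subspaces may instead be hyperplanes, provided two of the dimensions lie between $3$ and $d-2$. We then show that lines behave differently. A family of at most $2d-2$ subspaces doing phase retrieval has at least $2^{\lceil\log_2 d\rceil}$ members of dimension greater than one, and it contains no line at all if $d=2^j+2\ge4$. For $d=2^j+2\ge 10$, this determines the possible dimensions in all smallest families without hyperplanes.
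\end{abstract}

\maketitle

\section{Introduction}

Many measuring devices record the intensity of a signal but not its phase. Balan, Casazza and Edidin \cite{BCE} formulated the resulting recovery problem for frames, and proved that $2d-1$ is the least number of vectors doing phase retrieval in $\RR^d$. In \textit{phase retrieval by projections}, the data are the norms of the projections of the signal onto given subspaces. Cahill, Casazza, Peterson and Woodland \cite{CCPW} showed that $2d-1$ proper nonzero subspaces suffice, whatever dimensions are prescribed for them. They asked for the least possible number, and whether it depends on the dimensions. In \cite{Hyp}, finding the least number and the possible dimensions is singled out as the main open problem of real phase retrieval.

Edidin \cite{ED} proved that $2d-2$ subspaces never suffice when $d-1$ is a power of two. The only families of fewer than $2d-1$ subspaces that we know of in the literature lie in $\RR^4$. They are six planes found by Xu \cite{XU} and six hyperplanes found in \cite{Hyp}, both verified by computer algebra. If general quadratic measurements are allowed, then $2d-2$ suffice for even $d$ \cite{WX}, and Frick \cite{FR} recently showed that they can be taken positive definite for even $d\ge4$. These two results do not produce projections.

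In this paper we prove the analogue of the theorem of \cite{CCPW} with $2d-2$ subspaces. For $d\ge10$ and any dimensions between $2$ and $d-2$, Edidin's obstruction is the only one (Theorem \ref{main}). We can also include up to $d/2-1$ hyperplanes, if two of the dimensions lie between $3$ and $d-2$. For lines there are further obstructions (Theorem \ref{lines}). In particular, if $d=2^j+2\ge4$ then a single line forces the family to have at least $2d-1$ members. For $d=2^j+2\ge10$ we obtain a classification of the dimensions in smallest families without hyperplanes (Corollary \ref{final}).

Our existence theorem for subspaces does not cover $d=4,6,7,8$, families containing lines, or families with hyperplanes beyond those just described.

The proof has two parts, and neither uses a computer. In Section 3 we construct $2d-2$ quadratic forms of a special shape which do phase retrieval, first for odd $d-1$ and then by doubling $d-1$. In Sections 4 and 5 we show that, up to changes of variables, their span is a limit of spans of projections with the prescribed ranks. Section 6 treats lines.

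\section{Preliminaries}

We begin with our conventions and the known results that we need.

\begin{notation}
We write $[m]=\{1,\dots,m\}$. A symmetric matrix $A$ is identified with its bilinear form $A(x,y)$ and with its quadratic form $A(x,x)$. For linear functionals $u,v$, the quadratic form $uv$ has bilinear form $\frac12(u(x)v(y)+u(y)v(x))$. The orthogonal projections of rank $k$ are the sums of squares of $k$ orthonormal functionals.
\end{notation}

\begin{definition}
Quadratic forms $\{A_i\}_{i=1}^n$ do {\bf phase retrieval} if $A_i(x,x)=A_i(y,y)$ for all $i$ implies $x=\pm y$. Subspaces do phase retrieval if their orthogonal projections do. A {\bf bad pair} is a pair of nonzero vectors $x,y$ with $A_i(x,y)=0$ for all $i$.
\end{definition}

\begin{theorem}[\cite{ED,WX}]
Quadratic forms do phase retrieval if and only if they have no bad pair.
\end{theorem}

So phase retrieval depends only on the span of the forms. It is preserved by invertible linear changes of variables and, by compactness, by small perturbations. We will use these facts freely.

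\begin{theorem}[\cite{BCE}]\label{spark}
If the squares of $2d-1$ functionals on $\RR^d$ do phase retrieval, then the functionals are {\bf full spark}: any $d$ of them are linearly independent.
\end{theorem}

\begin{theorem}[\cite{ED}]\label{edidin}
If $d-1$ is a power of two, then no family of at most $2d-2$ subspaces does phase retrieval in $\RR^d$.
\end{theorem}

We also need two classical results. The first is due to Hopf and Stiefel, and the second is the matrix-tree theorem for directed graphs.

\begin{theorem}[see \cite{SH}]\label{hopf}
If a bilinear map $\RR^{p+1}\times\RR^{q+1}\to\RR^{p+q}$ vanishes at no pair of nonzero vectors, then $\binom{p+q}{p}$ is even.
\end{theorem}

\begin{theorem}[\cite{TU}]\label{tutte}
Let $w=(w_{ab})$ be an $m\times m$ matrix with zero row sums. Let $\gamma_a$ be the sum of $\prod_{b\to b'}w_{bb'}$ over all trees on $[m]$ with their edges directed toward $a$. Then $\gamma_a$ is the minor of $-w$ obtained by deleting row and column $a$, and $\sum_a\gamma_aw_{ab}=0$ for all $b$.
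\end{theorem}

Our subject is the question about dimensions from \cite{CCPW,Hyp}, at the first size not settled by \cite{CCPW}.

\begin{prob}
Which lists $k_1,\dots,k_{2d-2}$ are the dimensions of subspaces doing phase retrieval in $\RR^d$?
\end{prob}

\section{Phase Retrieval by Pairs of Functionals}

Constructions of bilinear maps without zeros which depend on the binary expansion of the dimension go back to Milgram \cite{MI}. We need symmetric maps of the following particular shape.

\begin{definition}
A {\bf paired system of order $m$} consists of functionals $u_0,u_1,\dots,u_m,v_1,\dots,v_m$ on a real space of dimension $m+1$, and nonzero weights $c_1,\dots,c_m$ of which exactly $\lfloor m/2\rfloor$ are positive, such that the $2m$ forms
\begin{equation}\label{paired}
u_a^2-c_au_0^2,\qquad u_av_a\qquad(a\in[m])
\end{equation}
do phase retrieval.
\end{definition}

Let $x,y$ be a bad pair for any forms of the shape \eqref{paired}, and put $\lambda=u_0(x)u_0(y)$. Then $u_a(x)u_a(y)=c_a\lambda$ and $u_a(x)v_a(y)=-u_a(y)v_a(x)$. Hence
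\begin{equation}\label{sign}
c_a\lambda\, v_a(x)v_a(y)=-\big(u_a(x)v_a(y)\big)^2=-\big(u_a(y)v_a(x)\big)^2 .
\end{equation}
If $c_a\lambda=0$, the same two equations give
\begin{equation}\label{three}
u_a(x)=v_a(x)=0,\ \text{ or }\ u_a(x)=u_a(y)=0,\ \text{ or }\ u_a(y)=v_a(y)=0 .
\end{equation}

\begin{remark}\label{split}
Given a paired system, put $\ell_a^\pm=u_a\pm\epsilon v_a$. The forms $(\ell_a^\pm)^2-c_au_0^2$ have the same span as the forms $u_a^2+\epsilon^2v_a^2-c_au_0^2$ and $u_av_a$. So they do phase retrieval for small $\epsilon>0$. By Theorem \ref{spark}, the $2m+1$ functionals $u_0,\ell_a^\pm$ are full spark.

Give $u_0$ the weight $1$ and $\ell_a^\pm$ the weight $c_a$. The span above consists of the combinations of the $2m+1$ squares whose coefficient vector is orthogonal to the weight vector. One sign occurs $m+1$ times among these weights, and the other occurs $m$ times.
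\end{remark}

\begin{proposition}\label{odd}
There is a paired system of every odd order $m\ge3$.
\end{proposition}

\begin{proof}
Let $F_p$ be the space of real polynomials $x=\sum x_it^i$ of degree at most $p$. On $F_{2m}$ define $u_0=x_0$, $u_1=x_0+x_1-x_2$, $v_1=x_1$, and
\[
u_a=\sum_iT_a^ix_i,\qquad v_a=\sum_l\sigma_a^l\,T_a^{2l+1}x_{2l+1}\qquad(2\le a\le m).
\]
Here $\sigma_2=-1$, $\sigma_a=1$ for $a\ge3$, and the $T_a>0$ are to be chosen. Put $c_1=1$, $c_2=-1$ and $c_a=(-1)^a$ for $a\ge3$. Exactly $(m-1)/2$ of these are positive.

For $e\in\{0,1,2\}^n$, let $|e|=\sum e_a$ and $\bar e=(2-e_a)_a$. Say that $x$ has {\it type} $e$ if, for each $a\le n$, the first $e_a$ of the two functionals $u_a,v_a$ vanish at $x$. We choose the $T_a$ successively so that the following hold for all $n\le m$ and $e\in\{0,1,2\}^n$.
\begin{enumerate}
\item The polynomials of type $e$ in $F_{|e|}$ form a line. It is spanned by a polynomial $x^e$ of degree exactly $|e|$ with constant term $1$.
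\item If no entry of $e$ is $1$, the product of the leading coefficients of $x^e$ and $x^{\bar e}$ has sign $(-1)^{n-1}$.
\item If $a$ is the first index with $e_a=1$, then $c_av_a(x^e)v_a(x^{\bar e})>0$.
\end{enumerate}
For $n=1$ the polynomials are $1$, $1-t$ and $1+t^2$, and all three statements hold.

Assume them for $n-1$. Fix $e\in\{0,1,2\}^{n-1}$ and write $p=|e|$ and $T=T_n$. Clearly $x^{(e,0)}=x^e$, so let $j\in\{1,2\}$. By (1), for $x\in F_{p+j}$ of type $e$ the coefficients $x_p,\dots,x_{p+j}$ are free, and the lower ones are fixed linear functions of them. Put $x_{p+i}=T^{-i}\xi_i$ for $0\le i\le j$. As $T\to\infty$,
\[
T^{-p}u_n(x)\to\sum_i\xi_i,\qquad T^{-p}v_n(x)\to\sum_{p+i=2l+1}\sigma_n^l\,\xi_i .
\]
The solutions of the first $j$ limiting equations form a line. It is spanned by $(1,-1)$ if $j=1$, by $(1,0,-1)$ if $j=2$ and $p$ is even, and by $(1,\sigma_n-1,-\sigma_n)$ if $j=2$ and $p$ is odd. The first and last entries are nonzero. So (1) holds for large $T$, and $x^{(e,j)}\to x^e$. In particular, (3) persists for $a<n$.

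Now suppose that no entry of $e$ is $1$, so that $p$ is even. For large $T$, the leading coefficient of $x^{(e,2)}$ has the sign of $-x^e_p$, which gives (2). Also $v_n(x^{(e,1)})$ has the sign of $-\sigma_n^{p/2}x_p^e$. Since $|e|+|\bar e|=2(n-1)$, the product $v_n(x^{(e,1)})v_n(x^{(\bar e,1)})$ has sign $\sigma_n^{n-1}(-1)^{n-2}=c_n$. This gives (3) and completes the induction.

Restrict the functionals to $F_m$. We claim that with the weights $\epsilon c_a$ they form a paired system for small $\epsilon>0$. If not, take bad pairs of unit vectors along a sequence $\epsilon\to0$, and let $x,y$ be a limit pair. By \eqref{sign},
\begin{equation}\label{wrong}
c_ax_0y_0\,v_a(x)v_a(y)\le0\qquad(a\in[m]).
\end{equation}
The limit pair is bad for the forms $u_a^2,u_av_a$. By \eqref{three}, there is $e\in\{0,1,2\}^m$ such that $x$ has type $e$ and $y$ has type $\bar e$. By (1), a nonzero polynomial of type $e$ has degree at least $|e|$. Hence $|e|=|\bar e|=m$, so $x=x_0x^e$ and $y=y_0x^{\bar e}$. As $m$ is odd, some entry of $e$ is $1$. Then (3) contradicts \eqref{wrong}.
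\end{proof}

The balance between the signs lets us double the order.

\begin{proposition}\label{double}
If there is a paired system of order $m$, then there is one of order $2m$.
\end{proposition}

\begin{proof}
Let $V$ carry the given system. List the functionals of Remark \ref{split} as $\ell_0,\dots,\ell_{2m}$, starting with one whose weight has the majority sign. Divide all weights by the weight of $\ell_0$, and call the results $1,c_1,\dots,c_{2m}$. Then the forms $\ell_a^2-c_a\ell_0^2$, $a\in[2m]$, do phase retrieval on $V$, and exactly $m$ of $c_1,\dots,c_{2m}$ are positive.

Choose full spark functionals $v_1,\dots,v_{2m}$ on $\RR^m$ so that those with $c_a>0$ form an orthonormal basis and those with $c_a<0$ form another. Two generic orthonormal bases will do. Then
\begin{equation}\label{iso}
\sum_{a=1}^{2m}\frac{c_a}{|c_a|}\,v_a^2=0 .
\end{equation}
On $V\oplus\RR^m$ put $u_a=\ell_a+t_a$ for $0\le a\le2m$, where the $t_a$ are functionals on $\RR^m$. We claim that generic $t_a$ have the following property.
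\begin{itemize}
\item[$(*)$] If $J\subset I\subset\{0,\dots,2m\}$, $0\notin J$ and $|I|+|J|\ge2m+1$, then $\{u_a\}_{a\in I}\cup\{v_a\}_{a\in J}$ has trivial common kernel.
\end{itemize}
This is a maximal rank condition, so it is enough to find one choice of the $t_a$ for each $I,J$. Note that $|I|\ge m+1$. Take $t_a=0$ for $m+1$ of the indices in $I$, which forces the $V$-component of a common zero to vanish. At least $m-|J|$ indices of $I$ remain, and we choose their $t_a$ to complete $\{v_a\}_{a\in J}$ to a spanning set. This proves the claim.

Suppose that $x,y$ is a bad pair for the forms $u_a^2-c_au_0^2$ and $u_av_a$, $a\in[2m]$. If $\lambda=0$, then \eqref{three} and $u_0(x)u_0(y)=0$ distribute $4m+1$ vanishing conditions between $x$ and $y$. One of them receives at least $2m+1$, contrary to $(*)$.

If $\lambda\ne0$, then all $u_a(x)$ and $u_a(y)$ are nonzero. Divide \eqref{sign} by $|c_a|$ and sum over $a$. The left side vanishes by \eqref{iso}, so $v_a(x)=v_a(y)=0$ for all $a$. Thus $x,y$ lie in $V$ and form a bad pair for the forms $\ell_a^2-c_a\ell_0^2$, a contradiction.
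\end{proof}

From now on $d=m+1$, and $x_0,\dots,x_m$ are the coordinates on $\RR^d$. Call $c\in\RR^m$ {\bf alternating} if $(-1)^{a+1}c_a>0$ for all $a$.

\begin{corollary}\label{model}
Suppose that $m\ge3$ is not a power of two, and let $c$ be alternating. There are linear forms $\beta_a$ in $x_1,\dots,x_m$ such that
\begin{equation}\label{normal}
x_a^2+c_ax_0^2,\qquad x_a(x_0+\beta_a)\qquad(a\in[m])
\end{equation}
do phase retrieval in $\RR^d$.
\end{corollary}

\begin{proof}
Propositions \ref{odd} and \ref{double} give a paired system of order $m$. After a perturbation, $u_0,\dots,u_m$ are coordinates and each $v_a$ has a nonzero coefficient of $u_0$. Reorder the pairs and rescale the $u_a$ so that the weights become $-c_a$. Then rescale the $v_a$.
\end{proof}

\begin{corollary}\label{psd}
Suppose that $d\ge4$ and $d-1$ is not a power of two. For any $2\le k_1,\dots,k_{2d-2}\le d$, there are positive semidefinite matrices of ranks $k_i$ which do phase retrieval in $\RR^d$.
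\end{corollary}

\begin{proof}
Join the $2m+1$ functionals of Remark \ref{split} by a tree in which each edge joins functionals $\ell,\ell'$ with weights $c,c'$ of opposite signs. The $2m$ rank two forms $\ell^2/|c|+\ell'^2/|c'|$ span the space described there. Now raise their ranks by small positive semidefinite perturbations.
\end{proof}

\section{From Quadratic Forms to Projections}

The rank of a projection cannot be raised by a small perturbation. In \cite{CCPW}, ranks are prescribed by taking sums of squares from an orthonormal basis. We use such sums too, but with one term tilted toward $x_0$. Throughout this section $m\ge3$ is not a power of two and $c$ is alternating.

Let $\cD$ be the space of forms $\sum_{a=1}^m\omega_ax_a^2$ with $\sum\omega_ac_a=0$, and let
\[
\cT=\cD\oplus\operatorname{span}\{x_0^2,x_0x_1,\dots,x_0x_m\}.
\]
Then $\dim\cT=2m$. For $A\subset[m]$ we write $c(A)=\sum_{b\in A}c_b$.

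\begin{definition}
A set $A\subset[m]\setminus\{a\}$ is {\bf admissible} for $a\in[m]$ if $c(A)\,c(A\cup\{a\})<0$. In this case we call
\[
P=\sum_{b\in A}x_b^2+(x_a\cos\theta+x_0\sin\theta)^2,\qquad \cos^2\theta=-\frac{c(A)}{c_a},\quad 0<|\theta|<\frac\pi2,
\]
a {\bf tilted projection} with {\bf pivot} $a$. It {\bf separates} $b,b'\in[m]$ if its coefficients of $x_b^2$ and $x_{b'}^2$ differ.
\end{definition}

A tilted projection lies in $\cT$ and has rank $|A|+1$. It separates its pivot from every other index. Either sign of $\theta$ is allowed.

\begin{proposition}\label{perturb}
Let $P_1,\dots,P_{2m}$ be tilted projections which span $\cT$, and write $x_0^2=\sum\mu_iP_i$. Suppose that any two distinct indices in $[m]$ are separated by some $P_i$ with $\mu_i\neq0$. Then there are orthogonal projections of the same ranks which do phase retrieval.
\end{proposition}

\begin{proof}
Let $\cO$ be a complement of $\cD$ in the space of quadratic forms in $x_1,\dots,x_m$. Let $\pi$ be the projection of all quadratic forms onto $\cO$ along $\cT$.

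The projections of a given rank form a manifold. Its tangent space at $P$ is spanned by the products $vw$ with $v$ in the range of $P$ and $w$ in its kernel. For a tilted projection, the range is spanned by $x_a\cos\theta+x_0\sin\theta$ and the $x_b$ with $b\in A$. The kernel is spanned by $x_a\sin\theta-x_0\cos\theta$ and the remaining coordinates. Since $\pi$ kills all multiples of $x_0$, the image of the tangent space under $\pi$ contains
\begin{equation}\label{tangent}
\pi(x_a^2),\quad\text{and}\quad\pi(x_bx_{b'})\ \text{ whenever $P$ separates $b,b'$.}
\end{equation}
In particular, it contains $\pi(x_a\beta_a)$, with $\beta_a$ as in Corollary \ref{model}.

For a tuple of projections $Q=(Q_i)$ near $(P_i)$, the span of the $Q_i$ is the graph of a linear map $\Psi_Q:\cT\to\cO$. This map depends smoothly on $Q$ and vanishes at $(P_i)$. Its derivative there in the direction $(\dot Q_i)$ is the linear map sending each $P_i$ to $\pi(\dot Q_i)$.

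Define $\Lambda:\cT\to\cO$ by $\Lambda(x_0x_a)=\pi(x_a\beta_a)$, with $\Lambda=0$ on $\cD$ and on $x_0^2$. If $P_i$ has pivot $a$, then $\Lambda(P_i)$ is a multiple of $\pi(x_a\beta_a)$. So there is a smooth curve $Q(\epsilon)$ through $(P_i)$ with
\begin{equation}\label{first}
\Psi_{Q(\epsilon)}=\epsilon\Lambda+O(\epsilon^2).
\end{equation}

Next consider the map $Q\mapsto\Psi_Q(x_0^2)$, whose derivative at $(P_i)$ is $\sum\mu_i\pi(\dot Q_i)$. By \eqref{tangent} and the hypothesis, the image of this derivative contains $\pi(x_bx_{b'})$ for all $b\ne b'$, and some $\pi(x_a^2)$. These span $\cO$, because $c_a\neq0$. So the map is a submersion at $(P_i)$. Its value at $Q(\epsilon)$ is $O(\epsilon^2)$. We can therefore move $Q(\epsilon)$ by $O(\epsilon^2)$, which preserves \eqref{first}, to achieve
\[
\Psi_{Q(\epsilon)}(x_0^2)=\epsilon^2\pi(x_1^2/c_1).
\]
The span of the $Q_i(\epsilon)$ now has the basis
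\[
D+O(\epsilon^2),\qquad x_0x_a+\epsilon\,\pi(x_a\beta_a)+O(\epsilon^2),\qquad x_0^2+\epsilon^2\pi(x_1^2/c_1),
\]
where $D$ runs over a basis of $\cD$. The error terms lie in $\cO$, so they do not involve $x_0$. Substitute $\epsilon x_0$ for $x_0$, and divide the three kinds of forms by $1$, $\epsilon$ and $\epsilon^2$ respectively. As $\epsilon\to0$ they converge to a basis of the span of \eqref{normal}. Hence the $Q_i(\epsilon)$ do phase retrieval for small $\epsilon>0$.
\end{proof}

Now we reduce the hypotheses of Proposition \ref{perturb} to a property of a graph.

\begin{proposition}\label{graph}
For each $a\in[m]$ let $A_a,A_a'$ be admissible for $a$, possibly equal. Draw an arrow $a\to b$ whenever $b\in A_a\cup A_a'$. Suppose that each of $1,\dots,m-1$ can be reached from every index along the arrows. Then there are $2m$ subspaces, of dimensions $|A_a|+1$ and $|A_a'|+1$, which do phase retrieval in $\RR^d$.
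\end{proposition}

\begin{proof}
Let $P_a$ and $P'_a$ be the tilted projections for $A_a$ and $A'_a$, with angles of opposite signs. Put
\[
\tau_a=\sqrt{-c(A_a)\,c(A_a\cup\{a\})},\qquad \tau'_a=\sqrt{-c(A'_a)\,c(A'_a\cup\{a\})}.
\]
The coefficients of $x_0x_a$ in $P_a$ and $P_a'$ are $\pm2\tau_a/|c_a|$ and $\mp2\tau'_a/|c_a|$. So $M_a=\tau_a'P_a+\tau_aP_a'$ is diagonal. Write its coefficient of $x_b^2$ as $w_{ab}/c_b$. The matrix $w$ has zero row sums because $M_a\in\cT$, and
\[
w_{ab}=c_b\big(\tau_a'\,\mathbf 1_{A_a}(b)+\tau_a\,\mathbf 1_{A'_a}(b)\big)\qquad(b\ne a).
\]
With $\gamma_a$ as in Theorem \ref{tutte}, we get $\sum\gamma_aM_a=\kappa x_0^2$ for some $\kappa$. Taking traces,
\[
\kappa=\sum_a\gamma_a\big(\tau_a'(|A_a|+1)+\tau_a(|A_a'|+1)\big).
\]

Suppose that $f(c)=\gamma_1\cdots\gamma_{m-1}\kappa$ is nonzero. Then $w$ has rank $m-1$ and the $M_a$ span $\cD\oplus\RR x_0^2$. So the $P_a,P'_a$ span $\cT$. Each $P_a$ with $a<m$ occurs in the expansion of $x_0^2$, and Proposition \ref{perturb} applies.

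Admissibility is an open condition on $c$. So it remains to show that $f$ does not vanish identically near the given $c$. If $z,z'$ lie in the open upper half-plane, then $-zz'\notin(-\infty,0]$. With the principal square root, $f$ is therefore holomorphic on the connected set $U=\{c\in\mathbb C^m:\operatorname{Im}c_b>0\text{ for all }b\}$, and also on a complex ball around the given $c$. This ball meets $U$. If $f$ vanished on a real neighborhood of $c$, it would vanish on the ball and hence on $U$.

But at the point $(i,\dots,i)$ of $U$ all $\tau_a,\tau_a'$ are positive, and $w_{ab}/i>0$ for every arrow $a\to b$. So $\gamma_a/i^{m-1}\ge0$ for all $a$. The inequality is strict for $a<m$, since the hypothesis provides a tree of arrows directed toward $a$. Thus $\kappa\neq0$ and $f\ne0$ at this point.
\end{proof}

\section{Phase Retrieval by Subspaces of Prescribed Dimensions}

First we find admissible sets of the required sizes.

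\begin{lemma}\label{sets}
Let $m\ge9$ and let $2m$ integers in $[m-1]$ be given. Suppose that at least two of them lie between $2$ and $m-2$, and at most $(m-1)/2$ equal $m-1$. Then there are an alternating $c$ with $|c_1|<\dots<|c_m|$, and admissible sets $A_a,A_a'$ with these sizes in some order, which satisfy the arrow condition of Proposition \ref{graph}. The sets $A_1,A_1'$ have the two largest sizes below $m-1$.
\end{lemma}

\begin{proof}
Let $n$ be the largest odd integer with $n\le m$. Put $c_a=(-1)^{a+1}(1+a\delta)$, where $0<\delta<m^{-2}$. Call the list {\it exceptional} if $m$ is even and some size is at least $m-2$. In that case, redefine $c_m$ so that $c([m])=-1-5\delta$. Then $c_m<-2$.

The set $[m]\setminus\{a\}$ is admissible for $a$ when $c([m])$ lies strictly between $0$ and $c_a$. If $m$ is odd, then $c([m])=1+\delta(m+1)/2$, and this holds for all odd $a>(m+1)/2$. In the exceptional case it holds for all even $a\ge6$. Either way there are at least $(m-1)/4$ such indices, all larger than $3$. Assign the sizes $m-1$ to them, at most two to each, starting with the index $m-2$ if $m$ is even.

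Assign the two largest remaining sizes to the index $1$. Distribute the rest so that each index has two sizes, and so that the index $2$ has an odd size or the index $3$ has an even size. If this last condition fails, exchanging the sizes of these two indices restores it.

A {\it couple} is a pair of indices of opposite parity. We use couples only among indices where $c$ has not been redefined. The sum of $c$ over a couple has the sign of $c$ at the larger index, and we call this the sign of the couple. The sum over a union of disjoint couples has modulus less than $1$. So $A$ is admissible for $a$ if $A$ is such a union and $c_ac(A)<0$, or if $A\cup\{a\}$ is such a union and $c_ac(A\cup\{a\})>0$.

We now choose the set $A$ for an index $a$ and a size $s\le m-2$ assigned to it.

\smallskip
{\it Case 1: $2\le a\le n$ and $s$ is odd.} The couple $\{a-1,a\}$ has the sign of $c_a$. The other $n-2$ indices in $[n]$ alternate in parity, so they contain $(n-3)/2$ disjoint couples of whichever sign we wish. Let $A$ consist of $a-1$ and $(s-1)/2$ such couples with the sign of $c_a$.

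\smallskip
{\it Case 2: $a=1$ and $s$ is odd.} Here $s\ge3$. Let $A\cup\{1\}$ consist of $\{1,2\}$, $\{4,n\}$ and $(s-3)/2$ of the couples $\{5,6\},\dots,\{n-2,n-1\}$. Its sum is at least $\delta(n-5)/2>0$.

\smallskip
{\it Case 3: $a\le n$ and $s\le n-3$ is even.} For odd $a$, use the negative couples $\{1,2\},\dots,\{n-2,n-1\}$. For even $a$, use the positive couples $\{2,3\},\dots,\{n-1,n\}$. At least $(n-3)/2$ of them avoid $a$, and we let $A$ be the union of $s/2$ of these. If $a\ge3$, include $\{a-2,a-1\}$. If $a=1$, include $\{n-2,n-1\}$, but replace it by $\{m-1,m\}$ when $m$ is even and the list is not exceptional.

\smallskip
{\it Case 4: $a=m$ is even.} Take $A=\{m-s,\dots,m-1\}$. Then $0<c(A)\le c_{m-1}<-c_m$.

\smallskip
{\it Case 5: $m$ is even, $a<m$ and $s=m-2$.} The list is exceptional. Take $A=[m]\setminus\{a,b\}$, with $b\in\{6,8\}\setminus\{a-1\}$ for odd $a$ and $b\in\{2,4\}\setminus\{a\}$ for even $a$. Then $c(A\cup\{a\})=(b-5)\delta$ has the sign of $c_a$ and modulus less than $1$. So $A$ is admissible.

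\smallskip
It remains to check the arrows. We have $a\to a-1$ for all $a\ge3$. By our assignment, $2\to1$ or $3\to1$. Since $2$ has some outgoing arrow, every index reaches $1$. If $m$ is even and the size $m-1$ occurs, then $1$ points to an index which is at least $m-2$. So it reaches $m-2$, which points to every other index. In all other cases $1\to m-1$ or $1\to m$. Thus $1$ reaches all of $2,\dots,m-1$.
\end{proof}

A tilted projection of rank two cannot have its pivot at the smallest $|c_a|$. For this reason families of planes need their own argument.

\begin{proposition}\label{planes}
If $m\ge9$ is not a power of two, then there are $2m$ two-dimensional subspaces which do phase retrieval in $\RR^{m+1}$.
\end{proposition}

\begin{proof}
Apply Corollary \ref{model} with $c_a=(-1)^{a+1}$, and put $\ell_a^\pm=x_a\pm\epsilon(x_0+\beta_a)$. By Remark \ref{split}, for small $\epsilon>0$ the $\ell_a^\pm$ are full spark and the forms $(\ell_a^\pm)^2+c_ax_0^2$ do phase retrieval. Let $L$ be the span of these forms.

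We build a graph $\Gamma$ on the $2m$ functionals $\ell^\pm_a$. Let $t=\lfloor m/2\rfloor\ge4$. Take a connected $4$-regular simple bipartite graph between the odd and the even indices in $[2t]$. An Euler circuit visits each index $a$ twice. Label these visits $\ell_a^+$ and $\ell_a^-$ to get a cycle $C$ of length $4t$. If $m$ is odd, also join $\ell_m^+$ to $\ell_2^+$ and $\ell_m^-$ to $\ell_4^+$. The graph $\Gamma$ is connected and has $2m$ edges. Each edge joins indices of opposite parity, and no two edges join the same pair of indices.

Next we find an inner product in which all $\ell_a^\pm$ have norm one and adjacent ones are orthogonal. Use the basis $x_1,\dots,x_m,z$ of the dual space, where $z=\epsilon x_0$. Then $\ell_a^\pm=x_a\pm z\pm\epsilon\beta_a$. Fix $\langle z,z\rangle=\rho>0$, and put $\langle x_a,x_b\rangle=0$ if $a\ne b$ are not joined. Our requirements are $4m$ linear equations for the $4m$ remaining Gram entries, with coefficients continuous in $\epsilon$. At $\epsilon=0$ they have a unique solution, in which
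\[
\langle x_a,x_a\rangle=1-\rho,\qquad\langle x_a,z\rangle=0,\qquad|\langle x_a,x_b\rangle|=\rho\ \text{ for joined }a,b .
\]
This is positive definite for small $\rho$. So there is a positive definite solution for small $\epsilon>0$. Fix such an $\epsilon$ and the corresponding inner product.

For each edge $e=\{\ell,\ell'\}$, the form $P_e=\ell^2+\ell'^2$ is now a rank two projection in $L$. The $P_e$ on a spanning tree of $\Gamma$, together with $R=(\ell_1^+)^2+x_0^2$, span $L$. Subtracting a multiple of one of these $P_e$, we make $R$ traceless. Along the cycle we have $\sum_{e\in C}\pm P_e=0$, with alternating signs.

We claim that the tangent spaces at the $P_e$, $e\in C$, together span all traceless forms. A symmetric operator $K$ orthogonal to all of them preserves each of the corresponding planes. Consecutive planes meet in a line, so every vertex of $C$ is an eigenvector of $K$. There are $4t\ge m+2$ vertices and they are full spark. So $K$ is scalar, which proves the claim.

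Hence there are smooth curves $P_e(\eta)$ of rank two projections with $P_e(0)=P_e$ and
\[
\eta^{-1}\sum_{e\in C}\pm P_e(\eta)\to R\qquad(\eta\to0).
\]
Keep $P_e(\eta)=P_e$ for $e\notin C$. The span of the $2m$ projections $P_e(\eta)$ contains forms converging to a spanning set of $L$. So these projections do phase retrieval for small $\eta\neq0$. An isometry carries them to $\RR^{m+1}$ with its usual inner product.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{main}
Let $d\ge10$, and let $k_1,\dots,k_{2d-2}$ be integers satisfying one of the following.
\begin{enumerate}
\item $2\le k_i\le d-2$ for all $i$.
\item $2\le k_i\le d-1$ for all $i$, at most $d/2-1$ of the $k_i$ equal $d-1$, and at least two of them lie between $3$ and $d-2$.
\end{enumerate}
Then there are subspaces $\{W_i\}_{i=1}^{2d-2}$ of $\RR^d$ with $\dim W_i=k_i$ which do phase retrieval if and only if $d-1$ is not a power of two.
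\end{theorem}

\begin{proof}
Necessity is Theorem \ref{edidin}. So suppose that $m=d-1$ is not a power of two. Under (2), apply Lemma \ref{sets} to the sizes $k_i-1$, and then Proposition \ref{graph}. If all $k_i=2$, apply Proposition \ref{planes}. The only lists left are $k,2,\dots,2$ with $3\le k\le d-2$.

Apply Lemma \ref{sets} to the sizes $k-1,k-1,1,\dots,1$. It gives an alternating $c$ with increasing moduli and a set of size $k-1$ admissible for $1$. We take the following $2m$ tilted projections:
\begin{itemize}
\item one of rank $k$ with pivot $1$;
\item for each $a\ge2$, the two with pivot $a$ and set $\{a-1\}$;
\item one more, $P$, with pivot $m$ and set $\{b\}$, where $b\in\{1,2\}$ has parity opposite to $m$.
\end{itemize}
The difference of the pair at $a\ge2$ is a nonzero multiple of $x_0x_a$. Their average $M_a$ satisfies
\[
\frac{M_a}{c_{a-1}}\equiv\frac{x_{a-1}^2}{c_{a-1}}-\frac{x_a^2}{c_a}\pmod{x_0^2}.
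\]
These terms telescope, so for some scalars $\kappa,\nu$,
\[
\sum_{a=b+1}^m\frac{M_a}{c_{a-1}}-\frac{P}{c_b}=\kappa x_0^2+\nu x_0x_m .
\]
Taking traces gives $\kappa=2\sum_{a=b+1}^{m-1}1/c_a$. This is nonzero, since its terms alternate in sign and strictly decrease in modulus.

So the span of our projections contains $x_0^2$, then $\cD$, and then $x_0x_1$. Hence it equals $\cT$. The expansion of $x_0^2$ involves $P$ and the pairs at $3,\dots,m-1$. These separate each of $3,\dots,m$ from all other indices, and the pair at $3$ separates $1$ from $2$. Proposition \ref{perturb} finishes the proof.
\end{proof}

\begin{corollary}
Let $d\ge10$ and $2\le k\le d-2$. There are $2d-2$ subspaces of dimension $k$ doing phase retrieval in $\RR^d$ if and only if $d-1$ is not a power of two.
\end{corollary}

\section{Families Containing Lines}

In this section we show that Theorem \ref{main} fails if the dimension $1$ is allowed. Edidin \cite{ED} observed that $2d-2$ subspaces doing phase retrieval include at most $d-2$ lines. Part (1) below improves this unless $d$ is a power of two. Part (2) refines the parity count of \cite{ED} by keeping track of orientations. It is a bilinear counterpart of the Whitney--Mahowald theorem \cite{MA}, by which an embedding of $\RR P^h$ in $\RR^{2h}$ has no nowhere zero normal field when $h\ge2$ is a power of two.

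\begin{theorem}\label{lines}
Let $d\geq2$, and suppose that $n\le2d-2$ positive semidefinite matrices do phase retrieval in $\RR^d$.
\begin{enumerate}
\item At least $2^{\lceil\log_2d\rceil}$ of them have rank greater than one.
\item If $d=2^j+2$ with $j\ge1$, then $n=2d-2$ and all of them have rank greater than one.
\end{enumerate}
\end{theorem}

\begin{proof}
Add rank one matrices, if necessary, so that there are exactly $2m=2d-2$ matrices.

(1) Let $g$ be the power of two with $g\le m<2g$, so that $2g=2^{\lceil\log_2d\rceil}$. Suppose that only $b<2g$ matrices have rank greater than one. Put $(p,q)=(b,0)$ if $b\le m$, and $(p,q)=(g,b-g)$ otherwise. Then $p+q=b$, both lie between $0$ and $m$, and $\binom bp$ is odd by Lucas' theorem.

Split the other $2m-b$ matrices into groups of sizes $m-p$ and $m-q$. The common kernels of the two groups contain subspaces $X$ and $Y$ of dimensions $p+1$ and $q+1$. As there is no bad pair, the $b$ remaining forms give a bilinear map $X\times Y\to\RR^{p+q}$ vanishing at no pair of nonzero vectors. This contradicts Theorem \ref{hopf}.

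(2) Put $h=2^j$, so that there are $2h+2$ matrices. Suppose that one has rank at most one, and let $H$ be a hyperplane in its kernel. Call the others $A_0,\dots,A_{2h}$, and let $S^h$ be the unit sphere of $H$. The map $B(x,y)=(A_i(x,y))_{i=0}^{2h}$ has no zero on $S^h\times S^{d-1}$. This persists under perturbation, so we may assume that the $A_i$ are positive definite and generic. The map
\[
f=B/\|B\|:S^h\times S^h\to S^{2h}
\]
extends over the product of $S^h$ with a closed hemisphere of $S^{d-1}$. So it has degree zero.

We compute the degree a second way. The symmetric bilinear forms on $H$ have no common zero in $\mathbb CP^h\times\mathbb CP^h$. By Bertini's theorem, the equations $A_1(x,y)=\dots=A_{2h}(x,y)=0$ have $\binom{2h}h$ solutions there, all transverse. None lies on the diagonal, which has dimension $h<2h$. None has the form $([z],[\bar z])$, since $A_1$ is positive definite. So conjugation and the exchange of $x$ and $y$ divide the nonreal solutions into sets of four. As $\binom{2h}h\equiv2\pmod4$, the number of real solutions is twice an odd number.

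Each real solution has four lifts to $S^h\times S^h$, and exactly two of them are sent to $e=(1,0,\dots,0)$ by $f$. So $e$ is a regular value, and the number of its preimages is four times an odd number. The maps $(x,y)\mapsto(-x,-y)$ and $(x,y)\mapsto(y,x)$ generate a group of order four which leaves $f$ invariant and acts freely on $f^{-1}(e)$. This group preserves orientation, since $h$ is even. Hence each orbit contributes $\pm4$ to the degree. The number of orbits is odd, so the degree is nonzero, a contradiction.

Thus no matrix has rank at most one. In particular none was added, and $n=2d-2$.
\end{proof}

Combining Theorem \ref{lines} with Theorem \ref{main} and Corollary \ref{psd}, we obtain:

\begin{corollary}\label{final}
Let $d=2^j+2$.
\begin{enumerate}
\item If $j\ge3$, the least number of subspaces doing phase retrieval in $\RR^d$ is $2d-2$. Integers $1\le k_1,\dots,k_{2d-2}\le d-2$ are the dimensions of such a family if and only if none of them equals $1$.
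\item If $j\ge1$, integers $1\le k_1,\dots,k_{2d-2}\le d$ are the ranks of positive semidefinite matrices doing phase retrieval in $\RR^d$ if and only if none of them equals $1$.
\end{enumerate}
\end{corollary}

\end{document}
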